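\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Confidence bands for the whole path of a volatility with jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A log-price $dX_t=a_tdt+\sigma_tdW_t$ with bounded drift is observed at $n$ equidistant
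times in $[0,1]$, and $\sigma^2$ is a smooth increasing function of an It\^o
semimartingale with bounded characteristics. We look for a band containing $\sigma_t^2$
for all $t$ simultaneously. Let $q_+$ and $q_-$ bound the activity indices of the upward
and downward volatility jumps. Put $Q=\max(q_0,q_++q_-)$, where $q_0=2$ if the volatility
may have a Brownian component and $q_0=1$ otherwise. We prove that the minimax mean width
of a band is $n^{-1/(2+Q)}$ up to logarithms, and is exactly of this order when $q_\pm>0$
and $q_++q_->q_0$. With no restriction on the jump activity it is $n^{-1/6}$, against
$n^{-1/4}$ at a fixed time. For L\'evy-driven volatilities with non-degenerate
coefficients, a single data-driven band has coverage tending to one, uniformly in the
L\'evy measure under a second moment bound, and attains our upper bounds up to an
arbitrarily slowly growing factor. Finally, for a L\'evy log-volatility of known law, with
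symmetric stable-like jumps (of index above one if there is a Brownian component) and
without leverage, we find the exact order of the best width at a typical time. It still
exceeds the pointwise error by a power of $n$.
\end{abstract}

\noindent\textit{AMS Classification (2020)}: Primary 62G15, 62M09; Secondary 60G51, 91G70.

\section{Introduction}

The volatility of a financial asset moves partly, and perhaps entirely, by jumps. This is
built into models such as that of Barndorff-Nielsen and Shephard \cite{BNS}. It is also
supported by studies of the VIX index, which find jumps of infinite variation with an
activity index near $1.6$ \cite{TT,To}. We work with the model
$$X_t=X_0+\int_0^ta_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad t\in[0,1],$$
observed at the times $i/n$, where $\sigma$ may have infinitely many jumps and may depend
on $W$.

Alvarez, Panloup, Pontier and Savy \cite{APPS} gave confidence intervals for $\sigma_t$ at
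a fixed time $t$. Their estimation error is of order $n^{-1/4}$ when $\sigma$ has a
Brownian component. It improves to $n^{-1/(2+q)}$ when there is none and the jumps have
finite $q$-variation, $1\le q\le2$. The fixed-time theory has since been extended in many
directions; see \cite{JP,FL} and, recently, \cite{BFZ,YCL}. It does not provide a region
containing the whole path. Such a region is needed for any statement about a time chosen
after seeing the data, or about the times at which the volatility jumps.

Simultaneous bands were constructed by Fan and Wang \cite{FW} and by Jacod, Li and Liao
\cite{JLL}. These bands surround a local average by a uniformly small margin, so they need
the volatility to be nearly constant on each window where coverage is claimed. Tests for
volatility jumps are developed in \cite{JT,BJV}, and bands for step functions in
\cite{FMS}. To our knowledge, no band of vanishing mean width was known to cover a
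volatility with jumps of infinite activity, and the best possible width was unknown.

The aim of this paper is to construct such bands and to determine that width. Let $q_+$
and $q_-$ be the activity indices of the upward and downward jumps. Pointwise estimation
depends on $\max(q_+,q_-)$, whereas bands turn out to depend on the \emph{sum} $q_++q_-$.
In the table below, the last column is minimax over the classes of Section~\ref{sec2}, and
a star means ``up to logarithms''.

\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Brownian part & Jumps & Fixed time \cite{APPS} & Band\\
\hline
yes & $q_++q_-\le2$ & $n^{-1/4}$ & $n^{-1/4}$ $(*)$\\
yes & $q_\pm=q\in(1,2]$ & $n^{-1/4}$ & $n^{-1/(2+2q)}$\\
no & $q_\pm=q\in[1,2]$ & $n^{-1/(2+q)}$ & $n^{-1/(2+2q)}$\\
no & $q_+=q\in[1,2]$, $q_-=0$ & $n^{-1/(2+q)}$ & $n^{-1/(2+q)}$ $(*)$\\
\hline
\end{tabular}
\end{center}

In particular, the ordering found in \cite{APPS} can be reversed. For $1<q<2$, two-sided
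pure-jump volatilities are easier to estimate than a diffusion at a fixed time, but harder
to enclose in a band. The reason is that a jump of size $x$, undone by an opposite jump
within a time $1/(nx^2)$, leaves almost no trace in the prices. There can be about
$x^{-q_+}x^{-q_-}/(nx^2)$ such spikes. As soon as this number exceeds one, the band has to
allow for a spike at most times.

We prove two further results. First, when the volatility is driven by a L\'evy process,
the number of invisible spikes can be bounded from the number of visible jumps. This gives
a band which is uniformly valid and adapts to $q_+$, to $q_-$ and to the presence of a
Brownian part. Over H\"older classes, adaptation of this kind is impossible \cite{Low}
unless some functions are excluded \cite{GN}; here we impose no regularity or
self-similarity on the L\'evy measure. Second, the gap between intervals and bands is not
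only a worst-case effect. It persists, with a different exponent, for a single stable-like
volatility whose law is known.

Several ingredients are classical. Bracketing a value between averages taken on its left
and on its right is the basis of bands for monotone functions \cite{HS,Du}. That a path is
nearly monotone on short intervals, because two large increments are rarely close, is the
idea behind Skorokhod's $M_1$ modulus \cite{Sk} and Chentsov's criterion
\cite[Section~13]{Bi}. We also use Pruitt's exit-time estimates \cite{Pr} and the second
moment method for lower bounds \cite{IS}.

Section~\ref{sec2} contains the assumptions and the four theorems. Section~\ref{sec3}
proves the upper bound and Section~\ref{sec4} treats the data-driven band.
Section~\ref{sec5} proves the lower bounds and the result for a known law. Two routine
proofs are left to the Appendix.

\section{Setting and Main Results}\label{sec2}

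On a filtered probability space satisfying the usual conditions, let
$dX_t=a_tdt+\sigma_tdW_t$ and
$$v_t:=\sigma_t^2=g(Y_t).$$
The function $g:\R\to(0,\infty)$ is fixed and of class $C^1$, with $g'>0$. The process $Y$
is given by
$$Y_t=Y_0+\int_0^tb_s\,ds+\int_0^t\eta_s\,dW'_s+\int_0^t\!\!\int_\R y\,(\mu-\nu)(ds,dy).$$
Here $W$ and $W'$ are $(\F_t)$-Brownian motions with arbitrary dependence, $\mu$ is the
jump measure of $Y$, and $\nu(dt,dy)=dt\,F_t(dy)$ is its compensator. All coefficients are
predictable. For $L\ge1$ and $\bq=(q_0,q_+,q_-)\in\{1,2\}\times[0,2]^2$, we use two
assumptions.

\begin{itemize}
\item[$\mathbf{(H_q)}$:] $|Y_0|$, $|a_t|$, $|b_t|$, $|\eta_t|$ and $\int y^2F_t(dy)$ are
at most $L$, and $F_t(\pm y>u)\le Lu^{-q_\pm}$ for $0<u\le1$. If $q_0=1$, then $\eta=0$.
\item[$\mathbf{(HL)}$:] $|Y_0|$, $|a_t|$ and $|b_t|$ are at most $L$, and
$$dY_t=b_t\,dt+\eta_*\varsigma_t\,dW'_t+\kappa_t\,dZ_t,\qquad
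\varsigma_t,\kappa_t\in[1/L,L].$$
Here $Z$ is a centered purely discontinuous $(\F_t)$-L\'evy process with L\'evy measure
$\pi$, $\eta_*\ge0$ is a constant, and $\eta_*^2+\int z^2\pi(dz)\le L$.
\end{itemize}

The corresponding classes of models are $\cC(\bq,L)$ and $\cL(L)$. The first is a bounded
version of Assumption $\mathbf{(H^1_q)}$ of \cite{APPS}, with the two signs separated. Set
$$\bar q=\max(q_0,q_+,q_-),\qquad Q=\max(q_0,q_++q_-),$$
$$w_n=\begin{cases}n^{-1/(2+Q)}&\text{if }Q>\bar q,\\
n^{-1/(2+Q)}\log^4n&\text{if }Q=\bar q.\end{cases}$$
Thus $Q>\bar q$ exactly when $q_\pm>0$ and $q_++q_->q_0$.

A \emph{band} $\B=(\B_t)_{t\in[0,1]}$ is a family of intervals whose endpoints are
measurable functions of $t$ and of the observations. It \emph{covers} if $v_t\in\B_t$ for
every $t\in[0,1]$. Taking square roots then gives a band for $\sigma$. Its \emph{mean
width} is $\|\B\|=\int_0^1|\B_t|\,dt$. The maximal width is not a useful criterion, since a
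band must be wide near a large jump whose time is uncertain. Our lower bounds concern the
\emph{typical width} $|\B_\tau|$, where $\tau$ is uniform on $[0,1]$ and independent of
the model. They also apply to the mean width, because $\PP(|\B_\tau|\ge x)\ge1/4$ implies
$\PP(\|\B\|\ge x/8)\ge1/8$.

We now define the basic band. Let $\ell$ be the smallest integer with
$2^\ell\ge\log^2n$, and put
$$u_k=2^{-k/2},\qquad h_k=\frac{2^k}{n}=\frac1{nu_k^2},\qquad H_k=h_{k+\ell}.$$
Let $\cP_k$ be the partition of $[0,1]$ into consecutive \emph{blocks} of $2^k$ sampling
intervals, the last block absorbing the remainder. The \emph{triple} $T_k(t)$ of order $k$
is the union of the block of $\cP_k$ containing $t$ and of its neighbours. The partitions
are nested, $T_k(t)\subset T_{k+1}(t)$, and $|T_k(t)|\le4h_k$. With
$\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$, the estimator of \cite{APPS} of order two on a block
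$I$ is
$$\hat v_I=\frac1{|I|}\sum_{i:\,((i-1)/n,\,i/n]\subset I}(\Delta_i^nX)^2 .$$
For $H_j\le1/8$ and $x\ge0$, set
\begin{equation}\label{band}
\B(j,x)_t=\Big[\min_I\hat v_I-x,\ \max_I\hat v_I+x\Big],
\end{equation}
where $I$ ranges over the blocks of $\cP_k$ contained in $T_k(t)$, for
$j\le k\le j+\ell$.

\begin{theorem}\label{th1}
Fix $\bq$, $L$, $g$ and $\alpha\in(0,1)$. There are deterministic $j_n$ and $x_n$ such that
$$\liminf_{n\to\infty}\ \inf_{\cC(\bq,L)}\PP\big(\B(j_n,x_n)\text{ covers}\big)\ge1-\alpha$$
and $\|\B(j_n,x_n)\|=O_\PP(w_n)$ uniformly over $\cC(\bq,L)$.
\end{theorem}

\begin{theorem}\label{th2}
There is $c=c(\bq,g)>0$ such that the following holds for each $\alpha\in(0,1/4]$ and all
large $n$.

\noindent(i) If a band covers with probability at least $1-\alpha$ in every model of
$\cC(\bq,1)$, then in one of these models
$$\PP\big(|\B_\tau|\ge c\,n^{-1/(2+Q)}\big)\ge1/4.$$
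(ii) If $Q>\bar q$, there is a model in $\cC(\bq,1)\cap\cL(1)$, depending on $n$ and
$\alpha$, in which every band covering with probability at least $1-\alpha$ satisfies
$$\PP\big(|\B_\tau|\ge c\,(\alpha n)^{-1/(2+Q)}\big)\ge1/4.$$
\end{theorem}

The tuning in Theorem~\ref{th1} depends on the class, so we next choose it from the data.
Let $\cJ=\{j:n^{-1/3}\le u_j\le n^{-1/7}\}$; this set has at most $\log n$ elements. For
$j\in\cJ$, list the estimates on the blocks of $\cP_{j+\ell}$ in time order as
$\hat v_1,\hat v_2,\dots$ The numbers of sudden moves are
$$N_j^\pm=\#\{i:\ \pm(\hat v_{i+2}-\hat v_i)>u_j\}.$$
The number $N_j$ of moves of any duration is the largest $r$ for which there are
$i_1<i_1'<\dots<i_r<i_r'$ with $|\hat v_{i_s'}-\hat v_{i_s}|>u_j$ for all $s$. Put
$$\hat\lambda_j^\pm=N_j^\pm+\log^2n,\qquad \hat\rho_j=H_j\,(N_j+u_j^{-1})\log n .$$
Fix any sequence $\gamma_n\to\infty$ with $\gamma_n\le\log n$. We say that $j$
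\emph{passes} if
\begin{equation}\label{pass}
\hat\rho_j\le\log^{-2}n\qquad\text{and}\qquad
\gamma_nh_j\hat\lambda_j^+\hat\lambda_j^-\le1 .
\end{equation}
Let $\hat\cJ$ be the set of $j\in\cJ$ which pass together with all smaller elements of
$\cJ$. Define
$$\hat\B_t=\bigcap_{j\in\hat\cJ}\B(j,\hat x_j)_t,\qquad
\hat x_j=\frac{\gamma_nu_j\log n}{\log(1/\hat\rho_j)},$$
with $\hat\B_t=\R$ if $\hat\cJ$ is empty. This band uses none of $\bq$, $L$, $g$, $\pi$.

\begin{theorem}\label{th3}
For every $L$, $g$ and $\bq$:

\noindent(i) $\inf_{\cL(L)}\PP(\hat\B\text{ covers})\to1$;

\noindent(ii) $\|\hat\B\|=O_\PP(\gamma_n^2w_n)$ uniformly over $\cC(\bq,L)$.
\end{theorem}

When $Q>\bar q$, some diverging factor in (ii) is unavoidable for a band satisfying (i).
This follows from Theorem~\ref{th2}(ii) by letting $\alpha$ be small.

Our last result concerns one fixed model.
\begin{itemize}
\item[$\mathbf{(HS)}$:] $a=0$, $v=e^Y$, and $Y=\eta_*W'+Z$ is independent of $W$. The
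centered purely discontinuous L\'evy process $Z$ has finite variance and an even L\'evy
density $f$. For some $\beta\in(0,2)$, the function $|y|^{1+\beta}f(y)$ is bounded, and is
bounded away from zero on $0<|y|\le1$. If $\eta_*>0$, then $\beta>1$.
\end{itemize}
Let $p=\beta$ if $\eta_*=0$ and $p=2$ otherwise. At a fixed time, $v_t$ can be estimated
with an error of order $\varepsilon_n=n^{-1/(2+p)}$. Put
$$\tilde w_n=(\varepsilon_n/n)^{1/(3+2\beta)}=n^{-\frac{3+p}{(2+p)(3+2\beta)}} .$$
Since $2\beta>p$, the ratio $\tilde w_n/\varepsilon_n$ is a positive power of $n$.

\begin{theorem}\label{th4}
Assume $\mathbf{(HS)}$ and let $\alpha\in(0,1/4]$. There are $c,K>0$ such that, for all
large $n$:

\noindent(i) some band covers with probability at least $1-\alpha$ and satisfies
$\PP(|\B_\tau|>K\tilde w_n)\le\alpha$;

\noindent(ii) every band covering with probability at least $1-\alpha$ satisfies
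$\PP(|\B_\tau|\ge c\tilde w_n)\ge1/4$.
\end{theorem}

Part (ii) applies in particular to simultaneous credible bands computed from the exact
conditional law of the volatility.

\begin{remark}
Since $\hat\B$ does not depend on $L$ or $g$, Theorem~\ref{th3} extends by localization,
without the uniformity. Suppose that $\sigma$, $\sigma^2$ or $\log\sigma^2$ solves a
L\'evy-driven equation with continuous coefficients, as in \cite{APPS}, and that
$\inf_t\sigma_t>0$ a.s. Suppose also that the jump coefficient is positive, that the
diffusion coefficient is either positive or identically zero, and that $a$ is locally
bounded. Remove the large jumps of the driver and replace the coefficients by constants
after a stopping time. The result is a model of some $\cL(L)$, for a suitable $g$, which
agrees with the original one with probability as close to one as we wish. Hence
$\PP(\hat\B\text{ covers})\to1$, whatever the L\'evy measure.
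\end{remark}

\begin{remark}\label{rkjumps}
Theorems~\ref{th1} and \ref{th3} allow price jumps of finite variation, which may coincide
with volatility jumps. Suppose that we observe $X+J$, where $J$ is adapted and
$\EE[|J_t-J_s|\wedge1\,|\,\F_s]\le L(t-s)$. Both theorems remain true if each squared
return is replaced by its minimum with $n^{-1}\log^2n$. The proof is in the Appendix.
\end{remark}

\begin{remark}
The results are asymptotic and the bands are conservative. We have not optimized the
constants, nor the power of the logarithm when $Q=\bar q$. Microstructure noise is not
treated.
\end{remark}

\section{Proof of the upper bound}\label{sec3}

Let $\Omega_R=\{\sup_{t\le1}|Y_t|\le R\}$. By Doob's inequality,
$\PP(\Omega_R^c)\to0$ as $R\to\infty$, uniformly over each class. We therefore fix $R$ and
work on $\Omega_R$. Choose $g_0\le1\le g_1$ with $0<g_0\le g'\le g_1$ on $[-R,R]$, and let
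$V=\max(1,g(R))$. Replacing $v$ by $v\wedge V$ does not change the data on $\Omega_R$, so
we assume $v\le V$ in Sections~\ref{sec3} and \ref{sec4}. The constants $c,C>0$ may change
from line to line. They depend only on $R$, $L$, $g$, $\bq$, and $n$ is large in terms of
these. We extend $Y$ by a constant after time $1$, and write $\osc_T$ for the oscillation
on $T$.

\subsection{Decomposition of the error}

For a block $I$, write
$$\hat v_I=\bar v_I+e_I,\qquad \bar v_I=\frac1{|I|}\int_Iv_s\,ds .$$
Given a level $u>0$, call a jump of $Y$ \emph{big} if its absolute value exceeds $u$. Let
$Y^u$ be $Y$ minus the sum of its big jumps. Its drift is
$b^u_t=b_t-\int_{|y|>u}yF_t(dy)$. A constant $\Lambda$ is \emph{admissible at level $u$}
if, for all $t$,
$$\frac{|b_t^u|}{u}+\frac1{u^2}\Big(\eta_t^2+\int(y^2\wedge u^2)F_t(dy)\Big)\le\Lambda .$$
An interval is \emph{mixed} if it contains big jumps of both signs.

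Suppose that $T=T_k(t)$ consists of three blocks and is not mixed. Then $Y-Y^u$ is
monotone on $T$. Hence $Y_t\le Y_s+\osc_TY^u$ for all $s$ in one of the two outer blocks,
and $Y_t\ge Y_s-\osc_TY^u$ for all $s$ in the other. Applying $g$ and averaging over $s$,
we get on $\Omega_R$
\begin{equation}\label{sandwich}
\min_I\bar v_I-g_1\osc_TY^u\ \le\ v_t\ \le\ \max_I\bar v_I+g_1\osc_TY^u,
\end{equation}
where $I$ ranges over the three blocks. It remains to control $\osc_TY^u$, the mixed
triples and the errors $e_I$.

\subsection{Preliminary Lemmas}

The first lemma is proved in the Appendix.

\begin{lemma}\label{losc}
Let $\Lambda$ be admissible at level $u$, and let $H>0$.

\noindent(i) For every stopping time $S$ and $\delta\in(0,1]$,
$$\PP(\osc_{[S,S+H]}Y>\delta u\,|\,\F_S)\le C\delta^{-2}H\Lambda.$$
(ii) If $T$ is an interval with $|T|\le4H$ and $H\Lambda\le\rho<1$, then for all $m\ge1$,
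$$\PP\big(\osc_TY^u>(2m+4)u\big)\le C\rho^m.$$
(iii) Under $\mathbf{(H_q)}$, and for $1/n\le u\le1$, the constant
$\Lambda(u)=Cu^{-\bar q}\log n$ is admissible. Moreover $\EE[\osc_TY]\le Cu$ if
$|T|\Lambda(u)\le4$.
\end{lemma}

The second lemma shows that large errors and mixed intervals can be treated as if they
were independent, whatever the leverage.

\begin{lemma}\label{lnoise}
Let $\lambda_\pm$ be constants with $F_t(\pm y>u)\le\lambda_\pm$. Let $T$ be an interval,
$I\in\cP_k$ and $z\in[0,1]$. Then $\EE|e_I|\le Cu_k$, and
$$\PP(|e_I|\ge z)\le Ce^{-c2^kz^2},\qquad
\PP(|e_I|\ge z,\ T\text{ mixed})\le C\lambda_+\lambda_-|T|^2e^{-c2^kz^2}.$$
\end{lemma}

\begin{proof}
Assume first that $a=0$, and let $r\ge2^k$ be the number of returns in $I$. Then $e_I$ is
an average of $r$ martingale differences with bounded variances, which gives the moment
bound.

Take one sampling interval in $I$, starting at $t_0$. For $s\in[0,1]$ let
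$U_s=\sqrt n(X_{t_0+s/n}-X_{t_0})$, so that $d\langle U\rangle_s=\tilde v_sds$ with
$\tilde v_s=v_{t_0+s/n}\le V$. For $|\vartheta|\le1/(8V)$, set
$$\theta(s)=\vartheta+8V\vartheta^2(1-s),\qquad
G_s=\theta(s)U_s^2-\int_0^s\theta(s')\tilde v_{s'}\,ds' .$$
By It\^o's formula, the drift of $e^{G}$ is $e^G(\theta'+2\theta^2\tilde v)U^2$. It is
nonpositive because $|\theta|\le2|\vartheta|$. Also
$G_1\ge\vartheta(U_1^2-\int_0^1\tilde v)-8V^2\vartheta^2$. Multiplying these processes over
the sampling intervals in $I$, we obtain a \emph{continuous} positive supermartingale
$\cE$ on $[0,1]$ with $\cE_0=1$ and
$$\cE_1\ge\exp(r\vartheta e_I-8V^2r\vartheta^2).$$
For $\vartheta=\pm z/(16V^2)$, this gives $\cE_1\ge\exp(rz^2/(32V^2))$ on
$\{\pm e_I\ge z\}$. The first tail bound follows.

Let $A_t^\pm$ count the big jumps of each sign in $T\cap[0,t]$. If $A$ is an increasing
process starting at $0$, with compensator $\tilde A$, then
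$$\EE[\cE_tA_t]\le\EE\int_0^t\cE_s\,dA_s=\EE\int_0^t\cE_s\,d\tilde A_s .$$
The inequality holds because $\cE$ is a supermartingale, and the equality because it is
predictable. Taking $A=A^\pm$ gives $\EE[\cE_tA^\pm_t]\le\lambda_\pm|T|$. The compensator
of $A^+A^-$ has density at most $(\lambda_+A^-+\lambda_-A^+)\1_T$. Therefore
$\EE[\cE_1A_1^+A_1^-]\le2\lambda_+\lambda_-|T|^2$, and Markov's inequality gives the second
tail bound.

A drift with $|a|\le L$ changes $\sqrt{\hat v_I}$ by at most $L/\sqrt n\le Lu_k$. This
preserves the moment bound, and the tail bounds for $z\ge Cu_k$. For smaller $z$, the tail
bounds follow from the case $z=0$.
\end{proof}

\subsection{Coverage and width of the basic band}

\begin{proposition}\label{pcover}
Let $H_j\le1/8$ and $u\ge u_j$. Let $\Lambda$ be admissible at level $u$, and let
$F_t(\pm y>u)\le\lambda_\pm$. Suppose that $H_j\Lambda\le\rho<1$, $m\ge1$ and
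$\rho^m\le n^{-2}$. Then, for $x\ge7g_1mu$,
$$\PP\big(\Omega_R,\ \B(j,x)\text{ does not cover}\big)
\le C\big(h_j\lambda_+\lambda_-+\rho+n^{-1}\big).$$
\end{proposition}

\begin{proof}
Consider the following events.
\begin{itemize}
\item[$E_1$:] $\osc_TY^u>(2m+4)u$ for some triple $T$ of order $j+\ell$, or $|e_I|\ge u_j$
for some $I\in\cP_{j+\ell}$.
\item[$E_2$:] The first or the last block of $\cP_{j+\ell}$ contains a big jump.
\item[$E_3$:] Some triple of order $j$ is mixed.
\item[$E_4$:] For some $j\le k<j+\ell$, a mixed triple of order $k+1$ contains a block
$I\in\cP_k$ with $|e_I|\ge u_j$.
\end{itemize}
By Lemmas~\ref{losc} and \ref{lnoise},
$\PP(E_1)\le Cn(\rho^m+e^{-c\log^2n})\le C/n$. Clearly $\PP(E_2)\le3\rho$. There are at
most $1/h_k$ triples of order $k$, and each contains at most eight blocks of
$\cP_{k-1}$. Lemma~\ref{lnoise} thus gives
\begin{equation}\label{E34}
\PP(E_3\cup E_4)\le C\lambda_+\lambda_-\Big(h_j+\sum_{k\ge j}h_ke^{-c2^{k-j}}\Big)
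\le Ch_j\lambda_+\lambda_- .
\end{equation}

Work on $\Omega_R$, outside these four events, and fix $t$. Note that
$g_1(2m+4)u+u_j\le x$. If $t$ lies in the first or last block $I$ of $\cP_{j+\ell}$, then
$|v_t-\hat v_I|\le x$. Otherwise each $T_k(t)$ with $k\le j+\ell$ has three blocks. Let
$k\in[j,j+\ell]$ be the largest order for which $T_k(t)$ is not mixed; it exists since
$E_3$ fails. The three blocks satisfy $|e_I|<u_j$, because $E_1$ fails if $k=j+\ell$, and
because $E_4$ fails if $k<j+\ell$. Now \eqref{sandwich} shows that $v_t\in\B(j,x)_t$.
\end{proof}

Short blocks are thus needed only near the few mixed triples, so their errors do not have
to be small everywhere. This is why no logarithm appears in \eqref{E34}.

For the width, \eqref{band} gives
\begin{equation}\label{wpoint}
|\B(j,x)_t|\le2x+\osc_{T_{j+\ell}(t)}v
+2\sum_{k=j}^{j+\ell}\ \sum_{I\in\cP_k,\,I\subset T_k(t)}|e_I| .
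\end{equation}
Under $\mathbf{(H_q)}$ and if $H_j\Lambda(u_j)\le1$, Lemmas~\ref{losc}(iii) and
\ref{lnoise} yield
\begin{equation}\label{wmean}
\|\B(j,x)\|=2x+\|\B(j,0)\|,\qquad \EE\big[\|\B(j,0)\|\1_{\Omega_R}\big]\le Cu_j .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

Choose $R$ such that $\PP(\Omega_R^c)\le\alpha/2$ throughout the class. We apply
Proposition~\ref{pcover} with $u=u_j$, $\Lambda=\Lambda(u_j)$ and
$\lambda_\pm=Lu_j^{-q_\pm}$. Then
$$h_j\lambda_+\lambda_-\le\frac{L^2}{nu_j^{2+Q}},\qquad
H_j\Lambda\le\frac{C\log^3n}{nu_j^{2+\bar q}} .$$

If $Q>\bar q$, let $j$ be the largest index with $u_j\ge Kn^{-1/(2+Q)}$, where $K\ge1$.
Put $c_*=(Q-\bar q)/(4+2Q)$. We may take $\rho=n^{-c_*}$, $m=2/c_*$ and $x=7g_1mu_j$. The
probability of not covering is at most $\alpha/2+CK^{-2}+o(1)$, which is less than
$\alpha$ for large $K$.

If $Q=\bar q$, let $j$ be the largest index with $u_j\ge n^{-1/(2+Q)}\log^3n$, so that
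$nu_j^{2+Q}\ge\log^9n$. We may take $\rho=1/\log n$, $m=2\log n/\log\log n$ and
$x=u_j\log n$. The probability of not covering is at most $\alpha/2+o(1)$.

In both cases the bound on the width follows from \eqref{wmean}, which holds for every
$R$. \qed

\section{The data-driven band}\label{sec4}

Let $\Omega'$ be the part of $\Omega_R$ on which $|e_I|\le u_j/4$ for all $j\in\cJ$ and
$I\in\cP_{j+\ell}$. By Lemma~\ref{lnoise}, $\PP(\Omega_R\setminus\Omega')\le C/n$. Put
$D=2/g_0$ and $\delta_0=1/(2g_1)$. On $\Omega'$, for $I,I'\in\cP_{j+\ell}$,
\begin{align}
\inf_{I'}Y-\sup_IY\ge Du_j\ &\Longrightarrow\ \hat v_{I'}-\hat v_I>u_j,\label{see}\\
\hat v_{I'}-\hat v_I>u_j\ &\Longrightarrow\ \sup_{I'}Y-\inf_IY>\delta_0u_j.\label{true}
\end{align}

\subsection{The observed counts bound the true activity}

Assume $\mathbf{(HL)}$ and define the following version of Pruitt's function:
$$\Lambda_*(u)=\frac1{u^2}\Big(\eta_*^2+\int(z^2\wedge u^2)\pi(dz)\Big)
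+\frac1u\Big(1+\Big|\int_{|z|>u}z\,\pi(dz)\Big|\Big).$$
If $u$ is replaced by $u'\in[u/2,2u]$, the last integral changes by at most
$2u\,\pi(|z|>u/2)$. Hence
\begin{equation}\label{doubling}
\Lambda_*(u')\le C\Lambda_*(u)\qquad\text{for }u/2\le u'\le2u .
\end{equation}
Since $F_t$ is the image of $\pi$ under $z\mapsto\kappa_tz$, it follows that
$C\Lambda_*(u)$ is admissible at level $u$. Also $1/u\le\Lambda_*(u)\le C/u^2$ for
$u\le1$. Put $A=L(D+1)$ and $\lambda_j^\pm=\pi(\pm z>Au_j)$.

\begin{lemma}\label{lvis}
There is $c>0$ with the following property. If $j\in\cJ$ and $H_j\Lambda_*(u_j)\le c$, then
on $\Omega'$, outside an event of probability $C/n$,
$$\hat\lambda_j^\pm\ge c\lambda_j^\pm\qquad\text{and}\qquad
N_j+u_j^{-1}\ge c\Lambda_*(u_j).$$
\end{lemma}

\begin{proof}
Write $u=u_j$, $H=H_j$ and $\Lambda_*=\Lambda_*(u)$. We use the blocks of
$\cP_{j+\ell}$, except the last one.

\emph{Step 1: sudden moves.} We treat the sign $+$, the other being symmetric. There is
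nothing to prove if $\lambda_j^+\le\log^2n$, so assume the contrary. Let $Z^+$ be the sum
of the jumps of $Z$ exceeding $Au$, and let $Y'=Y-\int\kappa\,dZ^+$. Form at least
$1/(4H)$ disjoint groups of three consecutive blocks. Call a group \emph{good} if $Z^+$
jumps in its middle block and $Y'$ has oscillation at most $u$ on the group. Each jump of
$\int\kappa\,dZ^+$ exceeds $(D+1)u$. By \eqref{see}, every good group therefore
contributes to $N_j^+$ on $\Omega'$.

The triple $(W',Z-Z^+,Z^+)$ is an $(\F_t)$-L\'evy process with independent components. So
$(W',Z-Z^+)$ is still a L\'evy process for the filtration enlarged by the whole path of
$Z^+$. In that filtration, Lemma~\ref{losc}(i) applies to $Y'$, which differs from $Y$ only
by having fewer big jumps. Given $Z^+$ and the past of the group, the oscillation
condition thus has probability at least $1-CH\Lambda_*\ge1/2$.

Given its past, each group is then good with probability at least
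$\frac12(1-e^{-H\lambda_j^+})\ge H\lambda_j^+/4$. The number of good groups dominates a
binomial variable with mean at least $\lambda_j^+/16$. By Chernoff's bound it is at least
$\lambda_j^+/32$, outside an event of probability $e^{-c\log^2n}$.

\emph{Step 2: exit times.} For the second claim we may assume $\Lambda_*\ge C_1/u$, where
$C_1$ is as large as we wish. Fix a time $s$ and put $r=(D+2)u$. Let
$S=1\wedge\inf\{t>s:|Y_t-Y_s|>r\}$ and $\theta=\EE[S-s\,|\,\F_s]$. We show that
\begin{equation}\label{exit}
\theta\le C_2/\Lambda_* .
\end{equation}
Let $z_0=2Lr$. A jump of $Z$ of absolute value greater than $z_0$ forces an exit, so
$\theta\,\pi(|z|>z_0)\le1$. Let $Y''$ be $Y-Y_s$ with these jumps removed. On $[s,S]$ we
have $|Y''|\le r':=r+Lz_0$. The drift of $Y''$ is $b_t+\kappa_tb_*$, where
$b_*=-\int_{|z|>z_0}z\,\pi(dz)$. Apply It\^o's formula to $(Y''+2r')^2$ if $b_*\ge0$, and
to $(Y''-2r')^2$ otherwise. This gives
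$$9r'^2\ge\theta\Big(\frac{2r'|b_*|}{L}-6r'L
+\frac1{L^2}\Big(\eta_*^2+\int_{|z|\le z_0}z^2\pi(dz)\Big)\Big).$$
Both $r'$ and $z_0$ are constant multiples of $u$. The two inequalities together thus give
$\theta\,(c\Lambda_*(z_0)-C/u)\le C$. By \eqref{doubling}, this implies \eqref{exit} when
$C_1$ is large.

\emph{Step 3: moves of any duration.} Let $k=\lceil4C_2/(H\Lambda_*)\rceil$, and form
disjoint groups of $k+2$ consecutive blocks. There are at least $c\Lambda_*$ of them.
Consider the group starting at $s$ and condition on $\F_s$. By \eqref{exit}, $S\le s+kH$
with probability at least $3/4$. By Lemma~\ref{losc}(i), with probability at least $3/4$,
$Y$ has oscillation at most $u$ on both $[s,s+H]$ and $[S,S+2H]$.

When all this occurs, $[S,S+2H]$ contains a block of the group. The values of $Y$ on that
block lie all above, or all below, those on the first block, by at least $r-2u=Du$. By
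\eqref{see}, the group contributes to $N_j$ on $\Omega'$. Since
$\Lambda_*\ge n^{1/7}$, Chernoff's bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

\emph{(i) Coverage.} Let $j_1$ be the first index of $\cJ$ with
$H_j\Lambda_*(u_j)>\log^{-2}n$, and let $j_1=\infty$ if there is none. At $j=\min\cJ$ we
have $H_j\Lambda_*(u_j)\le Cn^{-3/7}\log^2n$, so $j_1>\min\cJ$. By \eqref{doubling},
$H_j\Lambda_*(u_j)\le C\log^{-2}n$ for all $j\le j_1$ in $\cJ$. Lemma~\ref{lvis} applies to
these indices. Let $\Omega''\subset\Omega'$ be the event on which all its conclusions
hold, so that $\PP(\Omega_R\setminus\Omega'')\le Cn^{-1}\log n$. On $\Omega''$,
\begin{equation}\label{rhohat}
\hat\rho_j\ge c\,H_j\Lambda_*(u_j)\log n\qquad(j\in\cJ,\ j\le j_1).
\end{equation}
In particular $j_1$, if finite, does not pass. Using the second condition in
\eqref{pass}, we see that on $\Omega''$ the set $\hat\cJ$ is contained in the deterministic
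set
$$\cJ'=\{j\in\cJ:\ j<j_1,\ h_j\lambda_j^+\lambda_j^-\le C/\gamma_n\}.$$

For $j\in\cJ'$, apply Proposition~\ref{pcover} at level $u=LAu_j$, with
$$\lambda_\pm=\lambda_j^\pm,\qquad \rho_j=CH_j\Lambda_*(u_j),\qquad
m_j=\frac{2\log n}{\log(1/\rho_j)},\qquad x_j=7g_1m_jLAu_j .$$
Here $1/n\le\rho_j\le C\log^{-2}n$. The quantity $h_j\lambda_j^+\lambda_j^-$ at least
doubles when $j$ increases by one, so its sum over $\cJ'$ is at most $2C/\gamma_n$. Hence
all the bands $\B(j,x_j)$, $j\in\cJ'$, cover on $\Omega_R$, outside an event of
probability $C/\gamma_n+C/\log n$.

On $\Omega''$ and for $j\in\hat\cJ$, \eqref{rhohat} gives $\rho_j\le\hat\rho_j<1$. Thus
$\hat x_j\ge x_j$ once $\gamma_n\ge14g_1LA$, and $\hat\B$ covers as well. We conclude by
letting $n\to\infty$ and then $R\to\infty$.

\emph{(ii) Width.} Assume $\mathbf{(H_q)}$. Let $j^*$ be the largest index such that
$$u_j\ge\gamma_nn^{-1/(2+Q)}\quad\text{if }Q>\bar q,\qquad
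u_j\ge n^{-1/(2+Q)}\log^3n\quad\text{if }Q=\bar q .$$
Then $j^*\in\cJ$. We show that all $j\le j^*$ in $\cJ$ pass on $\Omega'$, outside an event
whose probability tends to zero uniformly.

Consider the successive times at which $Y$ moves by more than $\delta_0u_j/2$ from its
value at the previous such time. By \eqref{true}, their number bounds $N_j$ on $\Omega'$. By
Lemma~\ref{losc}(i), each waiting time exceeds $c/\Lambda(u_j)$ with conditional
probability at least $1/2$. Their expected number is therefore at most $C\Lambda(u_j)$.
Outside an event of probability $C/\log n$, we thus have
$N_j\le u_j^{-\bar q}\log^3n$ for all $j\in\cJ$, and so
\begin{equation}\label{up1}
\hat\rho_j\le Ch_ju_j^{-\bar q}\log^6n .
\end{equation}

Let $m=2/c_*$ if $Q>\bar q$, with $c_*$ as in the proof of Theorem~\ref{th1}, and let
$m=\log n$ otherwise. Put $u_j'=\delta_0u_j/(2m+4)$. For $j\le j^*$, the quantity
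$H_j\Lambda(u_j')$ is at most $n^{-c_*}$ in the first case and $C\log^{-4}n$ in the
second. By Lemma~\ref{losc}(ii), outside an event of probability $C/n$, the oscillation of
$Y^{u_j'}$ is at most $\delta_0u_j$ on every triple of order $j+\ell$. By \eqref{true},
each triple counted in $N_j^\pm$ then contains a jump with $\pm\Delta Y>u_j'$. Each jump
lies in at most three triples. A counting process with intensity at most $\lambda$ exceeds
$2\lambda+2\log n$ at time $1$ with probability at most $n^{-2}$. Outside an event of
probability $Cn^{-1}\log n$, we therefore have, for all $j\le j^*$ in $\cJ$,
\begin{equation}\label{up2}
\hat\lambda_j^\pm\le C\big((m/u_j)^{q_\pm}+\log^2n\big).
\end{equation}

Suppose $Q>\bar q$. Then $q_\pm>0$, and \eqref{up1} and \eqref{up2} give
$\hat\rho_j\le n^{-c_*}$ and
$\gamma_nh_j\hat\lambda_j^+\hat\lambda_j^-\le C\gamma_n^{-1-Q}$ for $j\le j^*$. So
$j^*\in\hat\cJ$ and $\hat x_{j^*}\le C\gamma_nu_{j^*}$.

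Suppose $Q=\bar q$. Then $h_ju_j^{-Q}\le\log^{-9}n$ for $j\le j^*$. The same bounds give
$\hat\rho_j\le C\log^{-3}n$ and
$\gamma_nh_j\hat\lambda_j^+\hat\lambda_j^-\le C\log^{-4}n$. So $j^*\in\hat\cJ$ and
$\hat x_{j^*}\le\gamma_nu_{j^*}\log n$.

In both cases $\hat\B\subset\B(j^*,C\gamma_n^2w_n)$, and \eqref{wmean} concludes. \qed

\section{Lower bounds and the case of a known law}\label{sec5}

In this section $a=0$ and $Y$ is independent of $W$. Given $Y$, the returns are
independent centered Gaussian variables. We fix $R$ such that $\PP(\Omega_R^c)\le1/8$ in
all models of $\cC(\bq,1)$, or in the model $\mathbf{(HS)}$. In the latter case, constants
may depend on the model.

\subsection{Two tools}

\begin{lemma}\label{ltwo}
There are $\delta,c>0$, depending only on $R$ and $g$, with the following property. Let
$\B$ fail to cover with probability at most $\alpha\le1/4$ under $\PP$. Suppose that
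random paths $Y^0,Y^1$ and a time $\tau$ can be constructed so that:
\begin{itemize}
\item[(a)] the law of $(Y^0,\tau)$ is within $\delta$, in total variation, of the product
of the law of $Y$ under $\PP$ and the uniform law;
\item[(b)] with the path $Y^1$, the band fails to cover with probability at most
$\alpha+\delta$;
\item[(c)] outside an event of probability $\delta$,
$$n\int_0^1(Y^1_t-Y^0_t)^2dt\le\delta^2,\qquad \sup|Y^1-Y^0|\le1,\qquad
|Y^1_\tau-Y^0_\tau|\ge x .$$
\end{itemize}
Then $\PP(|\B_\tau|\ge cx)\ge1/4$.
\end{lemma}

\begin{proof}
Condition on $(Y^0,Y^1,\tau)$, and suppose that $\sup|Y^0|\le R$ and that the inequalities
in (c) hold. The Kullback divergence between the two Gaussian laws of the returns is at
most $Cn\int(Y^1-Y^0)^2\le C\delta^2$. By Pinsker's inequality, the two data sets can be
coupled to agree with probability at least $1-C\delta$. So, with probability at least
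$1-2\alpha-1/8-C\delta$, the band computed from the data of $Y^0$ covers both paths. Its
width at $\tau$ is then at least $cx$. Use (a), and choose $\delta$ small.
\end{proof}

We shall modify a L\'evy process by adding points to its Poisson jump measure, without
changing the compensating drift. We take this measure on $\R\times\R$, with intensity
$dt\,\pi(dy)$; only the points with time in $(0,1]$ affect the path. The Mecke formula
\cite[Chapter~4]{LP} states that the expected sum of a functional over the points, or over
pairs of distinct points, equals the integral of its expectation with these points added,
taken against the intensity. It has the following consequences.

Add one independent point, having density $k$ with respect to the intensity. The new law
has density $\Xi=\sum k$, the sum being over the points, and
\begin{equation}\label{one}
\Var\Xi=\int k^2\le\sup k .
\end{equation}
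Add instead a positive and a negative jump, with joint density $k$ with respect to the
product of the intensities, and marginal densities $k_+$ and $k_-$. Then $\Xi$ is the sum
of $k$ over pairs. The positive and negative jumps form independent Poisson measures.
Centering them splits $\Xi-1$ into three orthogonal terms, so
\begin{equation}\label{two}
\Var\Xi=\int k^2+\int k_+^2+\int k_-^2\le\sup k+\sup k_++\sup k_- .
\end{equation}
In both cases the total variation distance to the original law is at most
$\sqrt{\Var\Xi}$. By the Cauchy--Schwarz inequality, a probability of not covering which
was at most $\alpha$ becomes at most $\alpha+\sqrt{\alpha\Var\Xi}$.

Below, $\tau$, $U$ and $U'$ are uniform on $[0,1]$. All auxiliary variables are
independent of each other and of $Y$.

\subsection{Proof of Theorem \ref{th2}}

\emph{Case $Q>\bar q$.} Let $Y$ be the centered L\'evy process which jumps by $x$ and by
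$-x$ at the rates $\lambda_\pm=x^{-q_\pm}/2$. For $x\le1$, this model is in
$\cC(\bq,1)\cap\cL(1)$. Put $h=\delta^2/(nx^2)$ and $Y^0=Y$. Obtain $Y^1$ by adding a jump
$x$ at $\tau$ and a jump $-x$ at $\tau+hU$. Conditions (a) and (c) hold. By \eqref{two},
$$\Var\Xi\le\frac1{h\lambda_+\lambda_-}+\frac1{\lambda_+}+\frac1{\lambda_-}
=\frac{4nx^{2+Q}}{\delta^2}+2x^{q_+}+2x^{q_-}.$$
Choose $x^{2+Q}=\delta^4/(8\alpha n)$. Then $\alpha\Var\Xi\le\delta^2$ for large $n$, which
gives (b). This proves (ii), and (i) in this case.

\emph{Case $Q=\bar q>q_0$.} One of $q_\pm$ is zero, say $q_-$, and $Q=q_+$. Keep only the
positive jumps in the preceding model, and put $h=\delta^2/(2nx^2)$. Obtain $Y^0$ by
adding a jump $x$ at $\tau+hU$, and $Y^1$ by adding it at $\tau-hU$. Condition (c) holds
when $\tau>h$. Given $\tau$, \eqref{one} bounds both variances by
$1/(h\lambda_+)=4nx^{2+Q}/\delta^2$. So (a) and (b) hold for $x^{2+Q}=\delta^4/(4n)$.

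\emph{Case $Q=q_0$.} Take $Y^0=Y$. Take $Y^1_t=Y_t+x(1-|t-\tau|/h)_+$ if $\tau>h$, and
$Y^1=Y$ otherwise. If $q_0=1$, let $Y=0$ and $x=h=cn^{-1/3}$. For each value of $\tau$,
the path $Y^1$ is then a model of the class, which gives (b). If $q_0=2$, let $Y=W'$,
$x=cn^{-1/4}$ and $h=n^{-1/2}$. The added function has squared Cameron--Martin norm at
most $2c^2$, which gives (b) for small $c$. In both cases (a) is clear, and (c) holds for
small $c$. \qed

\subsection{Proof of Theorem \ref{th4}}

\emph{(ii) Lower bound.} Two jumps of $Y$ never cancel exactly, so we use a pair which
cancels up to the pointwise error. Let $d=c_1\varepsilon_n$ and $x=c_2\tilde w_n$, so that
$d=o(x)$. Put
$$h=\frac{\delta^2}{8nx^2},\qquad h'=\frac{\delta^2}{8nd^2}.$$
Let $\xi$ be uniform on $[x,2x]$ and $\zeta$ uniform on $[d,2d]$. Obtain $Y^1$ from $Y$ by
adding a jump $\xi$ at $\tau$ and a jump $\zeta-\xi$ at $\tau+hU$. If $\eta_*=0$, obtain
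$Y^0$ from $Y$ by adding a jump $\zeta$ at $\tau+h'U'$. If $\eta_*>0$, add instead the
function $t\mapsto\zeta\min(1,(t-\tau)_+/h')$.

The difference $Y^1-Y^0$ equals $\xi$ at time $\tau$. Its absolute value is at most $2x$
on $[\tau,\tau+h]$, at most $2d$ on the rest of $[\tau,\tau+h']$, and zero elsewhere. This
gives (c).

If $\eta_*=0$, then given $\tau$, the variance \eqref{one} for $Y^0$ is at most
$Cd^\beta/h'$. If $\eta_*>0$, the squared Cameron--Martin norm of the added function is at
most $Cd^2/h'$. Both bounds are of the form $Cc_1^{2+p}/\delta^2$, so (a) holds for small
$c_1$.

The pair of points added to form $Y^1$ has Lebesgue density $1/(hxd)$ on its support, and
each point has Lebesgue density at most $1/x$. Both sizes have absolute value in
$[x/2,2x]$, where $f\ge cx^{-1-\beta}$. By \eqref{two},
$$\Var\Xi\le C\,\frac{x^{1+2\beta}}{hd}+Cx^\beta
\le\frac{Cc_2^{3+2\beta}}{c_1\delta^2}+o(1).$$
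So (b) holds for small $c_2$, and Lemma~\ref{ltwo} applies.

\emph{(i) Upper bound.} Increase $R$ so that $\PP(\Omega_R^c)\le\alpha/4$. Since $f$ is
even, $Cu^{-p}$ is admissible at each level $u\le1$. Let $j'$ be the largest index with
$u_{j'}\ge\varepsilon_n$. For $I\in\cP_{j'}$, let $I^-$ and $I^+$ be the blocks two places
to its left and to its right. Call $I$ \emph{quiet} if both exist and
$$|\log\hat v_{I^+}-\log\hat v_{I^-}|\le\Gamma\varepsilon_n .$$
We have $h_{j'}\le\varepsilon_n^p$. By Lemma~\ref{losc}(i), the oscillation of $Y$ over
five blocks is $O_\PP(\varepsilon_n)$. By Lemma~\ref{lnoise}, so are the errors
$e_{I^\pm}$. We can therefore fix $\Gamma$ such that $\tau$ lies in a quiet block with
probability at least $1-\alpha/2$.

Let $j$ be the largest index with $u_j\ge K_1\tilde w_n$, where $K_1\ge1$, and put
$u=u_j$. For large $n$ we have $j+\ell<j'$, and $CH_ju^{-p}\le\rho:=n^{-c_3}$ for some
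$c_3\in(0,1)$. Let $m=2/c_3$. Our band equals $\B(j,7g_1mu)$ on quiet blocks and $\R$
elsewhere. By \eqref{wpoint} and Lemmas~\ref{losc}(i) and \ref{lnoise},
$|\B(j,7g_1mu)_\tau|=O_\PP(u)$. Whatever $K_1$ is, the claim on the width thus holds for
large $K$.

For the coverage, repeat the proof of Proposition~\ref{pcover}. In $E_3$ and $E_4$ we now
need only the triples $T$ whose central block lies in a quiet block $I$. Such a triple lies
between $I^-$ and $I^+$. Adding jumps $y>u$ and $y'<-u$ in $T$ leaves $\hat v_{I^-}$
unchanged and multiplies $\hat v_{I^+}$ by $e^{y+y'}$. When everything else is fixed, $I$
is therefore quiet only for $y$ in an interval of length $2\Gamma\varepsilon_n$. Since
$f\le Cu^{-1-\beta}$ on $(u,\infty)$, the Mecke formula gives
$$\PP(T\text{ mixed},\ I\text{ quiet})\le C\Gamma\varepsilon_nu^{-1-2\beta}|T|^2 .$$
Given $Y$, the errors on the blocks inside $T$ are independent of $\hat v_{I^\pm}$. On
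$\Omega_R$ they satisfy the first tail bound of Lemma~\ref{lnoise}, conditionally on $Y$.
So \eqref{E34} holds for the restricted events, intersected with $\Omega_R$, with
$\Gamma\varepsilon_nu^{-1-2\beta}$ in place of $\lambda_+\lambda_-$. The probability of
not covering is at most
$$\frac\alpha4+\frac{C\Gamma\varepsilon_n}{nu^{3+2\beta}}+o(1)
\le\frac\alpha4+C\Gamma K_1^{-3-2\beta}+o(1).$$
This is less than $\alpha$ for large $K_1$. \qed

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{losc}.} Let $M$ be the martingale part of $Y^u$,
started from zero at the left end of the interval considered. Its jumps are bounded by $u$,
and $d\langle M\rangle_t\le u^2\Lambda\,dt$.

(i) We may assume $H\Lambda\le\delta/2$. A big jump occurs with conditional probability at
most $H\Lambda$, and the drift contributes at most $\delta u/2$ to the oscillation. By
Doob's inequality, $\sup|M|>\delta u/4$ with conditional probability at most
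$16\delta^{-2}H\Lambda$.

(ii) For $\theta\ge0$, the processes
$\exp\big(\pm\theta M/u-(e^\theta-1-\theta)\langle M\rangle/u^2\big)$ are
supermartingales. Taking $e^\theta=1/\rho$ gives $\PP(\sup_T|M|>mu)\le2e^4\rho^m$.
Moreover $\osc_TY^u\le2\sup_T|M|+4u$.

(iii) For $x\le1$ we have $F_t(|y|>x)\le2Lx^{-\bar q}$, with $\bar q\ge1$. Integrating this
bound gives $\int_{|y|>u}|y|F_t(dy)\le Cu^{1-\bar q}\log n$. We also have
$\eta_t^2+\int(y^2\wedge u^2)F_t(dy)\le Cu^{2-\bar q}$. If $\bar q<2$, this follows by
integration, since $\eta=0$; if $\bar q=2$, it follows from the bounds on $\eta_t$ and
$\int y^2F_t(dy)$. So $\Lambda(u)$ is admissible. The drift and the big jumps contribute
at most $C|T|\Lambda(u)u$ to $\EE[\osc_TY]$, and $M$ contributes at most
$4u\sqrt{|T|\Lambda(u)}$. \qed

\medskip
\noindent\textbf{Proof of Remark \ref{rkjumps}.} As before we may assume $v\le V$. Put
$z_n=n^{-1/2}\log n$. Outside an event of probability $C/n$, all $|\Delta_i^nX|$ are at
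most $z_n$. Then
$$n\big|(\Delta_i^nX+\Delta_i^nJ)^2\wedge z_n^2-(\Delta_i^nX)^2\big|
\le\xi_i:=2nz_n\big(|\Delta_i^nJ|\wedge z_n\big).$$
The variables $\xi_i$ lie in $[0,2\log^2n]$ and have conditional means at most $2Lz_n$. Use
$e^y\le1+2y$ on $[0,1]$ and Markov's inequality. The sum of $r$ consecutive $\xi_i$ then
exceeds $4Lrz_n+6\log^3n$ with probability at most $n^{-3}$.

The proofs of Theorems~\ref{th1} and \ref{th3} only use orders $k$ with
$n^{2/7}\le2^k\le2n^{2/3}\log^2n$. Outside a single event of probability $C/n$, the new
estimates on all blocks of these orders differ from the old ones by at most
$C(z_n+2^{-k}\log^3n)\le u_k/2$. Lemma~\ref{lnoise} therefore holds for the new errors off
this event, with other constants. The two proofs use no other property of the errors.
\qed

\end{document}
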